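# Monotonic Stochastic Search via a Reflection Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a smooth function $f:\mathbb R^d\to\mathbb R$ by *Monotonic Stochastic Search* (MSS), which tries one Gaussian perturbation per iteration and keeps it if it is better. The main theorem on MSS says that, with step sizes $\alpha_0/\sqrt{dt}$, the averaged gradient norm is $\mathcal O(\sqrt{d/T})$ in expectation. We prove this theorem in a few lines, under the same assumptions, with one of its two constants halved and the other unchanged. The proof adds the gain of the sampled step to the gain of its mirror image. It needs no truncated Gaussian moments and no summation by parts. The same argument gives the rate almost surely, and shortens the analyses of the persistent, noisy-comparison and non-smooth variants.

## 1 Introduction

Suppose that $f:\mathbb R^d\to\mathbb R$ must be minimized from its values alone. One can estimate gradients by finite differences (Nesterov & Spokoiny, 2017), or one can sample nearby points and keep the best. The second approach goes back at least to Matyas (1965). It includes the stochastic three points method (STP) of Bergou et al. (2020), which tests both $\theta+\alpha s$ and $\theta-\alpha s$, and MSS, which tests only $\theta+\alpha s$.

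Let $f$ be $L$-smooth, with initial gap $\Delta:=f(\theta^1)-\inf f<\infty$. The main theorem of Anonymous (n.d., Theorem 2) states that MSS with $\alpha_t=\alpha_0/\sqrt{dt}$ satisfies, for $T\ge2$,

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta^t)\|_2\le\left(\frac{2\sqrt{2\pi}\,\Delta}{\alpha_0}+\sqrt{\frac\pi2}\,L\alpha_0\right)\sqrt{\frac dT}.\tag{1}$$

Its proof consists of a one-step inequality and a summation. We simplify both parts.

**Our Contribution & Related Work.**

- **The one-step inequality, by reflection.** Anonymous (n.d., Lemma 1) restricts the smoothness bound to the half-space of downhill directions. That proof then estimates two truncated Gaussian moments and treats a zero gradient separately. Robert & Bianchin (2026, Theorem 3.1) also restrict to this half-space and invoke an auxiliary lemma. A version with twice the smoothness term appears in Anonymous (n.d., Lemma 5) and El Bakkali El Kadi et al. (2026, Lemma 3.1); it is easier to prove, but loses the constant in (1). We keep that constant without truncation, through a deterministic inequality for the pair $\pm v$ (Lemma 1). The pairing comes from STP (Bergou et al., 2020, Lemma 3.5) and is an instance of antithetic sampling (Hammersley & Morton, 1956). Our observation is that the algorithm need not evaluate the second point for the analysis to use it.

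- **The summation, by monotonicity.** The original proof sums by parts and bounds the resulting weighted objective gaps. We note that each decrease of $f$ is nonnegative, so its weight $1/\alpha_t$ may be raised to $1/\alpha_T$, after which the sum telescopes. The closest earlier argument is that of Bergou et al. (2020, Theorem 4.1). They also divide by the step size and use monotonicity, but select one index by pigeonhole and so bound only the best iterate. He et al. (2022, Theorem 1) study MSS under the name $(1+1)$-ES. Their averaged bound has the same $\Delta$ term as ours, with an additional logarithm in the smoothness term.

- **Further consequences.** The proof also applies along each trajectory (Theorem 2). It gives short proofs of three other results of Anonymous (n.d.), two of them in stronger form (Theorems 3–5). We do not treat the finite-difference scheme of that paper.

The complete proof of (1) is Appendix A.1. Sections 2.2–2.4 are not needed for it.

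## 2 Convergence analysis for non-convex objectives

### 2.1 Convergence analysis for MSS

> **Algorithm 1** Monotonic Stochastic Search (MSS)
>
> **Input:** a point $\theta^1\in\mathbb R^d$ and deterministic step sizes $\alpha_t>0$.
>
> **For** $t=1,2,\dots$
> 1. Draw $s_t\sim\mathcal N(0,I_d)$, independently of the past.
> 2. Let $\theta^{t+1}$ be whichever of $\theta^t$ and $\theta^t+\alpha_ts_t$ has the smaller value of $f$.

The rule for breaking ties plays no role. Recall that $f$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz. Integrating the gradient along a segment then gives

$$f(\theta+v)\le f(\theta)+\langle\nabla f(\theta),v\rangle+\tfrac L2\|v\|_2^2.\tag{2}$$

Define the *gain* of a displacement $v$ at $\theta$ by

$$G(\theta,v):=\max\{f(\theta)-f(\theta+v),\,0\}.$$

Thus iteration $t$ of MSS lowers $f$ by exactly $G(\theta^t,\alpha_ts_t)$.

**Lemma 1** (Reflection inequality). *If $f$ is $L$-smooth, then for all $\theta,v\in\mathbb R^d$,*

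$$|\langle\nabla f(\theta),v\rangle|\le G(\theta,v)+G(\theta,-v)+\tfrac L2\|v\|_2^2.$$

For a centered Gaussian $v$ the two gains have the same mean, and the gains collected by MSS add up to at most $\Delta$. These two facts give the main theorem.

**Theorem 1.** *Let $f$ be $L$-smooth and bounded below, and run Algorithm 1 with nonincreasing step sizes. For every $T\ge1$,*

$$\sum_{t=1}^T\mathbb E\|\nabla f(\theta^t)\|_2\le\sqrt{\frac\pi2}\left(\frac{2\Delta}{\alpha_T}+\frac{Ld}2\sum_{t=1}^T\alpha_t\right).\tag{3}$$

*In particular, if $\alpha_t=\alpha_0/\sqrt{dt}$ with $\alpha_0>0$, then*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta^t)\|_2\le\left(\frac{\sqrt{2\pi}\,\Delta}{\alpha_0}+\sqrt{\frac\pi2}\,L\alpha_0\right)\sqrt{\frac dT}.\tag{4}$$

**Constant step size.** For $\alpha_t=\alpha_0/\sqrt{dT}$, inequality (3) is Theorem 1 of Anonymous (n.d.), with identical constants.

**Diminishing step sizes.** Inequality (4) is (1) with its first term halved. It also has a version that holds along each trajectory.

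**Theorem 2.** *In the setting of (4), there is a random variable $Z\ge0$ with $\mathbb EZ\le\Delta$ such that, simultaneously for all $T\ge1$,*

$$\frac1T\sum_{t=1}^T\|\nabla f(\theta^t)\|_2\le\left(\frac{\sqrt{2\pi}\,Z}{\alpha_0}+\sqrt{\frac\pi2}\,L\alpha_0\right)\sqrt{\frac dT}.$$

**Remark 1.** Since $Z<\infty$ almost surely, the averaged and best gradient norms are almost surely $\mathcal O(T^{-1/2})$. With step sizes proportional to $t^{-1/2-\epsilon}$, the almost-sure best-iterate rate $o(T^{-1/2+\epsilon})$ was proved for STP by El Bakkali El Kadi & Saadi (2025, Theorem 1) and for MSS by Anonymous (n.d., Remark 1).

### 2.2 Convergence analysis for persistent MSS

The persistent variant pMSS has parameters $c>0$ and $a_1,a_2,\ldots>0$, and runs in blocks. Block $k$ draws a fresh direction $u_k\sim\mathcal N(0,I_d)$ and repeatedly tries the displacement $a_ku_k$, accepting it whenever $f$ does not increase. The block ends after the first trial whose gain is below $ca_k^2$.

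**Theorem 3.** *Let $f$ be $L$-smooth and bounded below. If $a_k\to0$ and $\sum_ka_k=\infty$, then the iterates of pMSS satisfy $\liminf_{t\to\infty}\|\nabla f(\theta^t)\|_2=0$ almost surely.*

Anonymous (n.d., Theorem 3) requires $\sum_ka_k^2<\infty$ in place of $a_k\to0$.

### 2.3 Convergence analysis for MSS with noisy comparisons

We use the oracle model of Anonymous (n.d.).

**Assumption 1.** *When two points have values differing by $x>0$, a query identifies the better one with probability at least $\frac12+h(x)$. The function $h$ is nondecreasing, and $h(x)\ge\kappa x^p$ on $[0,r]$ for some $\kappa,r>0$ and $p\ge1$.*

In this variant, step 2 of Algorithm 1 makes $N$ independent queries and moves to $\theta^t+\alpha_ts_t$ if a strict majority prefers that point.

**Theorem 4.** *Let $f$ be $L$-smooth, let Assumption 1 hold, and let $N\ge\ln4/(2h(r)^2)$. For all $t\ge1$,*

$$\frac{\alpha_t}{2\sqrt{2\pi}}\,\mathbb E\|\nabla f(\theta^t)\|_2\le\mathbb E\big[f(\theta^t)-f(\theta^{t+1})\big]+\frac14Ld\alpha_t^2+(4ep\kappa^2N)^{-1/(2p)}.$$

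This is Theorem 4 of Anonymous (n.d.), with $\frac14$ in place of $\frac58$.

### 2.4 Convergence analysis for MSS without a Lipschitz gradient

Reflection does not depend on the form of the Taylor remainder. It therefore also yields Theorem 7 of Anonymous (n.d.), with no estimate of spherical caps.

**Theorem 5.** *Let $f$ be continuously differentiable, with $\mathcal L:=\{\theta:f(\theta)\le f(\theta^1)\}$ bounded. Run Algorithm 1 with directions uniform on the unit sphere, $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$. Then $\liminf_{t\to\infty}\|\nabla f(\theta^t)\|_2=0$ almost surely.*

## References

Anonymous. Derivative-free optimization via monotonic stochastic search. Manuscript under double-blind review, n.d.

El Houcine Bergou, Eduard Gorbunov, and Peter Richtárik. Stochastic three points method for unconstrained smooth minimization. *SIAM Journal on Optimization*, 30(4):2726–2749, 2020. Numbering as in arXiv:1902.03591.

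Taha El Bakkali El Kadi and Omar Saadi. On the almost sure convergence of the stochastic three points algorithm. In *International Conference on Learning Representations*, 2025.

Taha El Bakkali El Kadi, Rayane Bouftini, Qiuyi Zhang, and Omar Saadi. Noisy pairwise-comparison random search for smooth nonconvex optimization. arXiv:2601.21166, 2026.

J. M. Hammersley and K. W. Morton. A new Monte Carlo technique: antithetic variates. *Proceedings of the Cambridge Philosophical Society*, 52:449–475, 1956.

Xiaoyu He, Zibin Zheng, Chuan Chen, Yuren Zhou, Chuan Luo, and Qingwei Lin. Distributed evolution strategies for black-box stochastic optimization. arXiv:2204.04450, 2022.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

J. Matyas. Random optimization. *Automation and Remote Control*, 26:246–253, 1965.

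Yurii Nesterov and Vladimir Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17(2):527–566, 2017.

Gaspar Robert and Gianluca Bianchin. Direct search methods for online nonconvex optimization under inexact bandit feedback. arXiv:2608.08979, 2026.

## A Appendix

### A.1 Convergence analysis for MSS: the main theorem

*Proof of Lemma 1.* Both sides are even in $v$, so we may assume $\langle\nabla f(\theta),v\rangle\le0$. By (2), the left side is then at most $f(\theta)-f(\theta+v)+\frac L2\|v\|_2^2$. Finally, $f(\theta)-f(\theta+v)\le G(\theta,v)$ and $0\le G(\theta,-v)$. □

*Proof of Theorem 1.* Put $\delta_t:=\mathbb E\,G(\theta^t,\alpha_ts_t)=\mathbb E[f(\theta^t)-f(\theta^{t+1})]$. Then $\delta_t\ge0$ and $\sum_t\delta_t\le\Delta$.

Apply Lemma 1 to $(\theta^t,\alpha_ts_t)$, divide by $\alpha_t$, and take expectations. The direction $s_t$ is symmetric and independent of $\theta^t$, so both gains have mean $\delta_t$. Using $\mathbb E\|s_t\|_2^2=d$ and $\mathbb E|\langle g,s_t\rangle|=\sqrt{2/\pi}\,\|g\|_2$ for fixed $g$, we get

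$$\sqrt{\frac2\pi}\;\mathbb E\|\nabla f(\theta^t)\|_2\le\frac{2\delta_t}{\alpha_t}+\frac{Ld\alpha_t}2\le\frac{2\delta_t}{\alpha_T}+\frac{Ld\alpha_t}2\qquad(t\le T).$$

Summing over $t\le T$ gives (3). Inequality (4) follows from $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. □

### A.2 Convergence analysis for MSS: the almost-sure rate

The remaining proofs use the mean gain $\bar G_\alpha(\theta):=\mathbb E_s\,G(\theta,\alpha s)$, where $s$ has the law of the search directions. In the Gaussian case, averaging Lemma 1 at a fixed point $\theta$ gives

$$\sqrt{\frac2\pi}\,\|\nabla f(\theta)\|_2\le\frac{2\bar G_\alpha(\theta)}\alpha+\frac{Ld\alpha}2.\tag{5}$$

*Proof of Theorem 2.* Let $Z:=\sum_{t\ge1}\bar G_{\alpha_t}(\theta^t)$. By independence and monotone convergence, $\mathbb EZ=\sum_t\delta_t\le\Delta$. Apply (5) at $(\theta^t,\alpha_t)$, raise $1/\alpha_t$ to $1/\alpha_T$, and sum over $t\le T$. This gives (3), and hence (4), without expectations and with $Z$ in place of $\Delta$. □

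### A.3 Convergence analysis for persistent MSS

*Proof of Theorem 3.* Block $k$ has at most $1+\Delta/(ca_k^2)$ trials. The starting points $x_k$ of the blocks therefore form an infinite subsequence of the iterates, and $u_k$ is independent of $x_k$.

The first trial of block $k$ gains $G(x_k,a_ku_k)$, and these gains total at most $\Delta$. Hence $\sum_k\bar G_{a_k}(x_k)$ has mean at most $\Delta$ and is almost surely finite. Since $\sum_ka_k=\infty$, this forces $\liminf_k\bar G_{a_k}(x_k)/a_k=0$ almost surely. Now apply (5) and use $a_k\to0$. □

### A.4 Convergence analysis for MSS with noisy comparisons

*Proof of Theorem 4.* All expectations below are finite, because $f$ grows at most quadratically and the iterates have finite second moments. Condition on $(\theta^t,s_t)$. Write $X:=f(\theta^t)-f(\theta^t+\alpha_ts_t)$ and $X_+:=\max\{X,0\}$, and let $q$ be the probability of selecting the strictly worse point. The expected decrease of $f$ is $X_+-q|X|$.

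We bound $q|X|$ as in Anonymous (n.d., Lemmas 6 and 7). By the inequality of Hoeffding (1963), an average of $N$ independent $[0,1]$-valued variables falls at least $\lambda>0$ below its mean with probability at most $e^{-2N\lambda^2}$. Thus $q\le e^{-2Nh(|X|)^2}$ when $X\neq0$. If $|X|>r$, this gives $q\le\frac14$. If $|X|\le r$, then

$$q|X|\le\max_{x\ge0}\,xe^{-2N\kappa^2x^{2p}}=(4ep\kappa^2N)^{-1/(2p)}=:\eta.$$

In both cases the expected decrease is at least

$$X_+-\tfrac14|X|-\eta=\tfrac12X_++\tfrac14X-\eta.$$

Now average over $s_t$. By (5) and (2), respectively,

$$\mathbb E[X_+\mid\theta^t]\ge\frac{\alpha_t}{\sqrt{2\pi}}\|\nabla f(\theta^t)\|_2-\frac{Ld\alpha_t^2}4,\qquad\mathbb E[X\mid\theta^t]\ge-\frac{Ld\alpha_t^2}2.$$

Substituting these bounds and averaging over $\theta^t$ proves the claim. □

## B Convergence analysis for MSS without a Lipschitz gradient

*Proof of Theorem 5.* The set $\mathcal L$ is compact, so $\Delta<\infty$, and it contains every iterate. Since $\nabla f$ is uniformly continuous on compact sets,

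$$\omega(\alpha):=\sup\big\{\|\nabla f(\theta+v)-\nabla f(\theta)\|_2:\ \theta\in\mathcal L,\ \|v\|_2\le\alpha\big\}\longrightarrow0\quad\text{as }\alpha\to0.$$

For $\theta\in\mathcal L$ and $\|v\|_2=\alpha$, inequality (2) holds with remainder $\alpha\,\omega(\alpha)$, and therefore so does Lemma 1. Averaging over the sphere gives

$$c_d\|\nabla f(\theta)\|_2\le\frac{2\bar G_\alpha(\theta)}\alpha+\omega(\alpha),\qquad c_d:=\mathbb E|\langle e_1,s\rangle|>0.$$

As in Appendix A.2, $\sum_t\bar G_{\alpha_t}(\theta^t)$ has mean at most $\Delta$. Since $\sum_t\alpha_t=\infty$, it follows that $\liminf_t\bar G_{\alpha_t}(\theta^t)/\alpha_t=0$ almost surely. Together with $\omega(\alpha_t)\to0$, this proves the theorem. □
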